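\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Local maxima of the likelihood in proficiency testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{ultrastructural model, multimodal likelihood, EM algorithm, weighted low rank approximation}

\begin{abstract}
In proficiency testing at several levels, the biases of the laboratories can be estimated by applying the EM algorithm to an ultrastructural model with known variances. In this paper, we ask how many local maxima the likelihood of this model has. We show that it is never unimodal when the data are sufficiently informative. Besides the maximum likelihood estimate it has a mirror maximum, whose slopes have the wrong signs and grow linearly with the number of replicas. If every cross ratio of the error variances is smaller than $9$, there are exactly two local maxima. The constant $9$ is sharp, and unrestricted variances can produce exponentially many. For any variances, the signs of the slopes single out the maximum likelihood estimate among all stationary points. The sufficient conditions are finite sample bounds on the signal to noise ratio, with constants free of the numbers of laboratories and levels. We illustrate the results with an engine power data set.
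\end{abstract}

\maketitle

\section{Introduction}

In a proficiency testing (PT) program one item travels among several laboratories, and what each of them reports is judged against a reference. For an item measured at several levels, Aoki et al.\ (2020) describe the $k$th replica obtained by laboratory $i$ at level $j$ by
\begin{equation}\label{model}
Y_{ijk}=\alpha_i+\beta_ix_j+e_{ijk},\qquad k=1,\dots,n_i,\quad i=1,\dots,p,\quad j=1,\dots,m.
\end{equation}
The variables $x_j\sim N(\mu_j,\sigma^2_{x_j})$ and $e_{ijk}\sim N(0,\sigma^2_{ij})$ are independent, and all variances are known and positive. Laboratory $1$ is the reference, so that $\alpha_1=0$ and $\beta_1=1$. This is a comparative calibration model (Barnett, 1969) of ultrastructural type (Dolby, 1976) in which all replicas share the same $x_j$.

The tests of Aoki et al.\ (2020) are built on the maximum likelihood estimate (MLE), which they compute by an EM algorithm. In general such an algorithm guarantees only a stationary point (Wu, 1983). It is therefore natural to ask how many local maxima this likelihood has, and how the right one can be recognized. To our knowledge, this has not been studied.

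Likelihood equations are known to have unwanted roots in other models. Solari (1969) found a saddle point in the functional relationship with unknown variances. In seemingly unrelated regressions extra modes occur, but disappear in large samples (Drton and Richardson, 2004). In the Cauchy location model they persist with positive probability (Reeds, 1985). A benign likelihood surface was recently established for heteroscedastic probabilistic principal components by Wang et al.\ (2026).

The closest results concern weighted rank one approximation, which is the least squares part of our likelihood. It can have false local minima (Gabriel and Zamir, 1979; Srebro and Jaakkola, 2003), even exponentially many (Yal\c{c}{\i}n et al., 2022), and it is NP-hard (Gillis and Glineur, 2011). For noiseless data, Zhang et al.\ (2019) in the symmetric case and Zhang et al.\ (2021) in the rectangular case excluded false minima when the restricted isometry constant is below $1/2$, a bound that is sharp for general losses. For entrywise weights it requires the largest weight to be less than three times the smallest.

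Our first goal is to show that informative data always produce a second local maximum in model \eqref{model}, and to locate it. We also prove that the signs of the slopes identify the MLE. Our second goal is to decide when there are no further maxima. The answer depends on the largest cross ratio of the declared variances,
\begin{equation}\label{kappa}
\kappa=\max_{i,l,j,h}\ \frac{\sigma^2_{ij}\,\sigma^2_{lh}}{\sigma^2_{ih}\,\sigma^2_{lj}},
\end{equation}
a quantity familiar from Birkhoff (1957). It equals one when the laboratories have proportional variances, however different their precisions. We prove that there are exactly two local maxima if $\kappa<9$, and that this can fail for every $\kappa>9$. The main lemma also improves the restricted isometry condition for entrywise weights. It covers every array that this condition covers, and arrays with constants arbitrarily close to $4/5$.

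In Section 2 we reduce the likelihood and recall the EM algorithm. In Section 3 we obtain the two principal maxima, and in Section 4 the threshold $\kappa=9$. Section 5 gives the consequences for the EM algorithm. In Section 6 we return to the engine data of Aoki et al.\ (2020), and Section 7 is a discussion. The proof of one technical lemma is in the Appendix.

\section{The model}

Let $p\ge2$ and $m\ge3$. The parameter is $\theta=(\mu_1,\dots,\mu_m,\alpha_2,\dots,\alpha_p,\beta_2,\dots,\beta_p)$. We write $\beta=(1,\beta_2,\dots,\beta_p)$, and $\beta^0$ for its true value. Let $w_{ij}=n_i/\sigma^2_{ij}$, and let $\bar Y_{ij}$ and $\bar e_{ij}$ denote averages over the replicas. We use the identity
\[
v^T(D+sbb^T)^{-1}v=\min_t\{(v-tb)^TD^{-1}(v-tb)+t^2/s\}.
\]
It shows that, up to an additive constant, the log-likelihood $L$ satisfies $-2L(\theta)=\min_{\xi\in\R^m}\Psi(\theta,\xi)$, where
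\[
\Psi(\theta,\xi)=\sum_{i,j}w_{ij}(\bar Y_{ij}-\alpha_i-\beta_i\xi_j)^2+\sum_j\frac{(\xi_j-\mu_j)^2}{\sigma^2_{x_j}}+\sum_j\log a_j(\beta)
\]
and $a_j(\beta)=1+\sigma^2_{x_j}\sum_iw_{ij}\beta_i^2$.

Let $E$ be $\R^m$ modulo the constant vectors. Each laboratory defines an inner product $\ip{\cdot}{\cdot}_i$ on $E$, with
\[
\|v\|_i^2=\min_{t\in\R}\sum_jw_{ij}(v_j-t)^2 .
\]
Since $\|v\|_i^2/\|v\|_l^2$ lies between the smallest and the largest of the numbers $w_{ij}/w_{lj}$, we have
\begin{equation}\label{comp}
\max_{v\ne0}\frac{\|v\|_i^2}{\|v\|_l^2}\le\kappa\,\min_{v\ne0}\frac{\|v\|_i^2}{\|v\|_l^2},\qquad i,l=1,\dots,p.
\end{equation}
We denote by $y_i$, $e_i$ and $x$ the classes in $E$ of $(\bar Y_{ij})_j$, $(\bar e_{ij})_j$ and $(x_j)_j$, so that $y_i=\beta_i^0x+e_i$. For $\xi\in E$, define
\[
\Phi(\beta,\xi)=\sum_i\|y_i-\beta_i\xi\|_i^2+\sum_j\log a_j(\beta).
\]

\begin{lemma}\label{red}
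The sets $\{L\ge t\}$ are compact. The stationary points of $-2L$ and $\Phi$ are in one to one correspondence, with the same $\beta$. The correspondence preserves local minima, global minima, and the numbers of negative and of zero eigenvalues of the Hessian.
\end{lemma}

\begin{proof}
For fixed $\beta$, the function $\Psi$ is a quadratic in $(\mu,\alpha,\xi)$ with positive definite Hessian. An upper bound on $\Psi$ bounds $\beta$ through the last sum, and then it bounds the other variables. Both functions are partial minima of $\Psi$: we obtain $-2L$ by minimizing over $\xi$, and $\Phi$ by minimizing over $\mu$, $\alpha$ and a constant added to $\xi$. Completing the square in the eliminated variables gives the remaining assertions.
\end{proof}

\subsection{EM-algorithm}
The algorithm of Aoki et al.\ (2020) treats $x_1,\dots,x_m$ as missing data. The expected complete log-likelihood $Q(\cdot\mid\theta)$ is quadratic, with Hessian $-I_c(\theta)$. The matrix $I_c(\theta)$ is analytic in $\theta$, and it is positive definite because each $x_j$ has positive conditional variance. The difference $L-Q(\cdot\mid\theta)$ is minimal at $\theta$ (Dempster et al., 1977). Hence an EM step is the case $\lambda=1$ of
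\[
T_\lambda(\theta)=\theta+\lambda I_c(\theta)^{-1}\nabla L(\theta),\qquad 0<\lambda\le1,
\]
and we have
\begin{equation}\label{ascent}
L(T_\lambda\theta)-L(\theta)\ge\tfrac\lambda2\,\nabla L(\theta)^TI_c(\theta)^{-1}\nabla L(\theta),\qquad \nabla^2L(\theta)\ge-I_c(\theta).
\end{equation}

\section{The two principal maxima}

We measure the signal and the noise by
\[
S_i=|\beta_i^0|\,\|x\|_i,\qquad S^2=\sum_{i\ge2}S_i^2,\qquad \nu^2=m+\sum_{i\ge1}\|e_i\|_i^2,\qquad \eps=\nu/S .
\]
The variable $\nu^2-m$ has a $\chi^2_{p(m-1)}$ distribution whatever the numbers of replicas, while $S_i$ is proportional to $\sqrt{n_i}$. We assume that $S>0$ and that
\begin{equation}\label{A}
n_1\sigma^2_{x_j}\ge\sigma^2_{1j},\qquad j=1,\dots,m.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on an upper bound for $\kappa$, as do the constants implied by $O(\cdot)$.

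Changing the unit of a participant laboratory affects none of $\kappa$, $S_i$, $\nu$ and $\beta_i/\beta_i^0$. We may thus suppose that $\min_jw_{ij}/w_{1j}=1$ for every $i$. Writing $|v|=\|v\|_1$, we then have $|v|\le\|v\|_i\le\sqrt\kappa\,|v|$. On $\R^p$, $|\cdot|$ is the Euclidean norm.

Put $d_{1j}=1+1/(\sigma^2_{x_j}w_{1j})$ and $d_{ij}=w_{ij}/w_{1j}$ for $i\ge2$. By \eqref{A}, all $d_{ij}$ lie in $[1,2\kappa]$. Up to a constant, which we drop, $\sum_j\log a_j(\beta)=\rho(\beta)$, where for $b\in\R^p\setminus\{0\}$
\[
\rho(b)=\sum_j\log\sum_id_{ij}b_i^2,\qquad \frac{\partial\rho}{\partial b_i}=2\gamma_ib_i,\qquad \gamma_i=\gamma_i(b)=\sum_j\frac{d_{ij}}{\sum_ld_{lj}b_l^2}.
\]
Direct calculation gives
\begin{equation}\label{rho}
0<\gamma_i\le\frac{2\kappa m}{|b|^2},\qquad \sum_i\gamma_ib_i^2=m,\qquad \|\nabla^2\rho(b)\|\le\frac{Cm}{|b|^2}.
\end{equation}

For $\xi\ne0$ we use the coordinates $u=\xi/|\xi|$ and $b=|\xi|\beta$. Thus $u$ lies on the unit sphere of $E$, $b_1>0$, and
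\begin{equation}\label{polar}
\Phi=\sum_i\|r_i\|_i^2+\rho(b)-2m\log b_1,\qquad r_i=y_i-\beta_i\xi=y_i-b_iu .
\end{equation}
The true values are $u^0=x/|x|$ and $b^0=|x|\beta^0$, with $b_1^0=S_1$. Let $B^2=\sum_{i\ge2}(b_i^0)^2$ and $z=(0,b_2^0,\dots,b_p^0)/B$. Note that $B\le S\le\sqrt\kappa B$.

With $A=\ip{u}{y_1}_1$, the equations $\partial\Phi/\partial b=0$ are
\begin{equation}\label{stat}
(1+\gamma_1)b_1^2-Ab_1=m,\qquad b_i=\frac{\ip{u}{y_i}_i}{\|u\|_i^2+\gamma_i},\quad i\ge2 .
\end{equation}
The first equation has a positive root whatever the sign of $A$, and this is the origin of the second maximum. The root satisfies
\begin{equation}\label{root}
\frac{A}{1+\gamma_1}\le b_1\le|A|+\sqrt m,\qquad\text{and}\qquad b_1\le\frac m{|A|}\quad\text{if }A<0 .
\end{equation}

\begin{lemma}\label{cap}
There are $\delta\in(0,1/10]$ and $C$, depending only on an upper bound for $\kappa$, with the following property. Let $U_\pm$ be the set of unit vectors at angle at most $\delta$ from $\pm u^0$, and let $S\ge C\nu$. Then, for each sign, $\Phi$ has exactly one stationary point with $u\in U_\pm$ and $|b|^2\ge2\kappa m$. Its Hessian is positive definite, and it satisfies
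\[
|u\mp u^0|=O(\eps),\qquad \max_i\gamma_i=O(\eps^2),\qquad \sum_{i\ge2}(b_i\mp b_i^0)^2=O(\nu^2).
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

We denote the corresponding stationary points of $L$ by $\theta^+$ and $\theta^-$, and their slopes by $\beta_i^\pm$. We call $\theta^-$ the mirror maximum.

\begin{theorem}\label{two}
Assume \eqref{A}. There is a constant $C$, depending only on $\kappa$, such that the following statements hold when $S\ge C\nu$.
\begin{itemize}
\item[(a)] The points $\theta^+$ and $\theta^-$ are distinct nondegenerate local maxima of $L$.
\item[(b)] If $i\ge2$ and $\eta_i=\nu/\min(S_1,S_i)\le1/C$, then
\[
\beta_i^+=\beta_i^0\,\{1+O(\eta_i)\},\qquad \beta_i^-=-\frac{S_1^2}{m}\,\beta_i^0\,\{1+O(\eta_i)\}.
\]
\item[(c)] If $S_1\ge C\nu$, then $\theta^+$ is the unique MLE.
\item[(d)] If $S_i\ge C\nu$ for all $i\ge1$, then the MLE is the only stationary point of $L$ with $\beta_i\beta_i^0\ge0$ for every $i$.
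\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas \ref{red} and \ref{cap}.

For (b), Lemma \ref{cap} gives $b_i=\pm b_i^0\{1+O(\eta_i)\}$ and $A=\pm S_1\{1+O(\eta_i)\}$. At $\theta^+$, \eqref{root} yields $b_1=S_1\{1+O(\eta_i)\}$. At $\theta^-$, \eqref{stat} and \eqref{root} yield
\[
b_1=\frac{m}{|A|+(1+\gamma_1)b_1}=\frac m{S_1}\{1+O(\eta_i)\}.
\]
It remains to use $\beta_i=b_i/b_1$ and $\beta_i^0=b_i^0/S_1$.

For (c), let $(\beta,\xi)$ be a global minimum of $\Phi$, and compare it with $(\beta^0,x)$. Since $\rho(\beta)\ge0$ and $|\beta^0|^2=1+B^2/S_1^2\le1+\eps^{-2}$, we obtain
\[
\sum_i\|r_i\|_i^2\le\nu^2+m\log\{2\kappa(1+\eps^{-2})\}\le C\eps S^2 .
\]
Hence $\sum_{i\ge2}|b_i^0u^0-\beta_i\xi|^2\le C\eps B^2$. For small $\eps$ this forces $\xi\ne0$, $|b|\ge B/2$ and $u\in U_+\cup U_-$, so the minimum is one of the two points of Lemma \ref{cap}. Changing the signs of $\xi$ and of $\beta_2,\dots,\beta_p$ adds $4b_1A$ to $\Phi$, so that $A\ge0$. But $A<0$ on $U_-$ when $S_1\ge10\nu$.

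For (d), note first that $\theta^+$ has the stated signs by (b). Consider any stationary point with these signs, and put $D=\min_{i\ge1}|b_i^0|$. Differentiating $\Phi(\beta,\xi)$ with respect to $\xi$ in the direction $u^0$ gives
\begin{equation}\label{score}
\sum_i\beta_i\ip{r_i}{u^0}_i=0 .
\end{equation}
The sign condition implies $\sum_i\beta_ib_i^0\ge D|\beta|$. Expanding $r_i$ in \eqref{score}, we get $D\le\sqrt\kappa\,\nu+\kappa|\beta||\xi|$. Thus $\xi\ne0$ and $|b|\ge cD$.

Let $\vartheta$ be the angle between $u$ and $u^0$, and write $u^0=t_iu+v_i$ with $\ip{u}{v_i}_i=0$. Then $|t_i|\le\sqrt\kappa$ and $\sin\vartheta\le\|v_i\|_i\le\sqrt\kappa$. By \eqref{stat}, $b_i\ip{r_i}{u}_i=\gamma_ib_i^2-m1_{\{i=1\}}$, and by \eqref{rho} the absolute values of these numbers add up to at most $2m$. Also $\ip{r_i}{v_i}_i=b_i^0\|v_i\|_i^2+\ip{e_i}{v_i}_i$. Multiplying \eqref{score} by $|\xi|$, we conclude that
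\[
D|b|\sin^2\vartheta\le\sqrt\kappa\,(|b|\nu+2m).
\]
Therefore $\sin^2\vartheta\le C\nu/D$. By Lemma \ref{cap} the point is $\theta^+$ or $\theta^-$, and (b) excludes $\theta^-$.
\end{proof}

In a PT program the true slopes are positive. Part (d) then says that a stationary point with nonnegative slopes is the MLE.

Following Aoki et al.\ (2020), let $n=\sum_in_i\to\infty$ with each $n_i/n$ tending to a positive limit. Since $x\ne0$ almost surely, and the distribution of $\nu$ does not change with $n$, we obtain the following corollary.

\begin{corollary}\label{asym}
Suppose that no $\beta_i^0$ is zero. For any variances, all conclusions of Theorem \ref{two} hold with probability tending to one, and
\[
\frac{\beta_i^-}{n_1}\longrightarrow-\frac{\beta_i^0}{m}\,\min_{t\in\R}\sum_j\frac{(x_j-t)^2}{\sigma^2_{1j}}\quad\text{in probability},\qquad i=2,\dots,p.
\]
\end{corollary}

\section{Number of local maxima}

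In this section we show that further maxima require variances that are far from proportional. The key fact is that, at any wrong direction $u$, one change of parameter along the line towards $u^0$ makes the noiseless losses of all the laboratories strictly concave.

\begin{lemma}\label{key}
Consider $p$ inner products satisfying \eqref{comp} with $\kappa<9$. Let $u$ and $u^0$ be linearly independent, and let $F_i(t)=\min_{s\in\R}\|u^0-s(u+tu^0)\|_i^2$. There is a number $\zeta$, with $|\zeta|\le2\|u^0\|_1/\|u\|_1$, such that
\[
F_i''(0)+6\zeta F_i'(0)\le-\frac{9-\kappa}{6}\,\frac{F_i(0)^2}{\|u\|_i^2},\qquad i=1,\dots,p.
\]
\end{lemma}

\begin{proof}
Put $g_i=\ip{u}{u^0}_i/\|u\|_i^2$ and $h_i=F_i(0)^{1/2}/\|u\|_i>0$. The Gram matrix of $(u,u^0)$ in the $i$th inner product is $\|u\|_i^2\,\Gamma_i$, where
\[
\Gamma_i=\begin{pmatrix}1&g_i\\ g_i&g_i^2+h_i^2\end{pmatrix}.
\]
The Gram determinant of $(u+tu^0,u^0)$ does not depend on $t$, and it equals $F_i(t)\|u+tu^0\|_i^2$. Hence
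\begin{equation}\label{cauchy}
F_i(t)=\frac{F_i(0)}{1+2g_it+(g_i^2+h_i^2)t^2}.
\end{equation}

Define $q\ge0$ by $2+4q^2=\sqrt\kappa+1/\sqrt\kappa$. By \eqref{comp}, the two eigenvalues of $\Gamma_l^{-1}\Gamma_i$ have ratio at most $\kappa$. Dividing the trace of this matrix by the square root of its determinant, we find
\[
\frac{(g_i-g_l)^2+h_i^2+h_l^2}{h_ih_l}\le2+4q^2 .
\]
It follows that $(g_i-g_l)^2\le4q^2h_ih_l\le q^2(h_i+h_l)^2$. The intervals $[g_i-qh_i,\,g_i+qh_i]$ therefore meet pairwise, and so they have a common point $\zeta$. From \eqref{cauchy},
\begin{align*}
F_i''(0)+6\zeta F_i'(0)&=2F_i(0)\{3(g_i-\zeta)^2-3\zeta^2-h_i^2\}\\
&\le-2(1-3q^2)F_i(0)h_i^2 .
\end{align*}
Finally,
\[
1-3q^2=\frac{(3-\sqrt\kappa)(3\sqrt\kappa-1)}{4\sqrt\kappa}\ge\frac{3-\sqrt\kappa}{2}\ge\frac{9-\kappa}{12},
\]
and $|\zeta|\le|g_1|+h_1\le2\|u^0\|_1/\|u\|_1$.
\end{proof}

Before treating the likelihood, we record the consequence for weighted rank one approximation.

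\begin{corollary}\label{wlra}
Let $(w_{ij})$ be positive weights whose cross ratios are all smaller than $9$, and let $b^0$ and $u^0$ be nonzero vectors. Then every stationary point of
\[
(b,u)\mapsto\sum_{i,j}w_{ij}(b_i^0u_j^0-b_iu_j)^2
\]
with positive semidefinite Hessian is a global minimum.
\end{corollary}

\begin{proof}
At $u=0$ the Hessian is negative in the direction $(tb^0,u^0)$ for large $t$. Suppose that $u$ and $u^0$ are linearly independent, and apply Lemma \ref{key} to the norms given by $\sum_jw_{ij}v_j^2$. Minimizing over $b$ at $u+tu^0$ gives $\sum_i(b_i^0)^2F_i(t)$, which cannot have a zero first derivative and a nonnegative second derivative at $t=0$. Hence $u$ is a nonzero multiple of $u^0$, and stationarity in $b$ makes the loss zero.
\end{proof}

If the rows and columns can be rescaled so that $\max w_{ij}<3\min w_{ij}$, then $\kappa<9$. Thus Corollary \ref{wlra} contains the entrywise case of the rank one theorem of Zhang et al.\ (2021). It is strictly stronger. Take the $N\times N$ array with $w_{ij}=K>1$ for $i\le j$ and $w_{ij}=1$ otherwise, for which $\kappa=K$. The product $\prod_iw_{ii}/w_{i+1,i}$, with indices modulo $N$, equals $K^{N-1}$ and is unchanged by rescaling. Therefore $\max w_{ij}/\min w_{ij}\ge K^{1-1/N}$ after any rescaling. This bound approaches $9$ as $K\uparrow9$ and $N\to\infty$, which corresponds to a restricted isometry constant of $4/5$.

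We now come to the main result.

\begin{theorem}\label{nine}
There is an absolute constant $C$ with the following property. If \eqref{A} holds, $\kappa<9$ and
\[
S\ge C(9-\kappa)^{-3/2}\,\nu,
\]
then $L$ has exactly two local maxima, $\theta^+$ and $\theta^-$. At every other stationary point, the Hessian of $L$ has a positive eigenvalue.
\end{theorem}

\begin{proof}
Since $\kappa<9$, the constants $c$, $C$ and $\delta$ are absolute. Let $(\beta,\xi)$ be a stationary point of $\Phi$ with positive semidefinite Hessian. By Lemmas \ref{red} and \ref{cap}, it suffices to prove that $\xi\ne0$, $|b|\ge cS$ and $u\in U_+\cup U_-$.

\emph{Step 1: the size of $b$.} In a direction $(\dot\beta,\dot\xi)$ with $\dot\beta_1=0$, half the second derivative of $\Phi$ is
\[
\sum_i\|\beta_i\dot\xi+\dot\beta_i\xi\|_i^2-2\sum_i\dot\beta_i\ip{r_i}{\dot\xi}_i+\tfrac12\dot\beta^T\nabla^2\rho(\beta)\dot\beta .
\]
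Put $N=|\beta||\xi|$ and $\tau=(N+\nu)^{1/2}$, and take $\dot\xi=\tau u^0/|\beta|$ and $\dot\beta=|\beta|z/\tau$. The first term is at most $2\kappa(\tau^2+N^2/\tau^2)\le4\kappa\tau^2$. The second is at most $-2B+2\sqrt\kappa\,\nu+2\kappa N$. By \eqref{rho}, the third is at most $Cm/\tau^2\le C\nu$. As the sum is nonnegative, $B\le C(N+\nu)$. Hence $\xi\ne0$, $|b|=N\ge cS$ and $\gamma_i(b)\le C\eps^2\le1$.

\emph{Step 2: separating the laboratories.} Freeze $\gamma_i=\gamma_i(b)$. As in reweighted least squares, concavity of the logarithm gives
\[
\rho(b')\le\rho(b)+\sum_i\gamma_i(b_i'^2-b_i^2).
\]
Substituting this bound in \eqref{polar} yields a majorant of $\Phi$ that touches it at $(u,b)$. The majorant also has zero gradient and positive semidefinite Hessian there. It is strictly convex in $b'$, and its minimizer at $u$ is $b$.

Let $u(t)=(u+tu^0)/|u+tu^0|$ and $A(t)=\ip{u(t)}{y_1}_1$. Up to a constant, the minimum of the majorant over $b'$ at $u(t)$ is $G(t)=\sum_iG_i(t)$, where
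\[
G_1(t)=\min_{s>0}\{(1+\gamma_1)s^2-2A(t)s-2m\log s\},\qquad
G_i(t)=-\frac{\ip{u(t)}{y_i}_i^2}{\|u(t)\|_i^2+\gamma_i},\quad i\ge2 .
\]
Consequently $G'(0)=0$ and $G''(0)\ge0$.

Suppose that $u\notin U_+\cup U_-$. Take $\zeta$ from Lemma \ref{key} and write $\D f=f''(0)+6\zeta f'(0)$, so that $\D G\ge0$. Since $F_i(0)\ge\sin^2\delta$, we have $\D F_i\le-\omega$ for all $i$, with $\omega=c(9-\kappa)\le1$. We will show that $\D G<0$.

\emph{Step 3: the participants.} The first two derivatives of $u(t)$ at zero are bounded by an absolute constant, and $|\zeta|\le2$. If $e_i$ and $\gamma_i$ were zero, $G_i$ would equal $(b_i^0)^2F_i$ up to a constant. Therefore
\[
|\D G_i-(b_i^0)^2\D F_i|\le C\{\gamma_i(b_i^0)^2+|b_i^0|\,\|e_i\|_i+\|e_i\|_i^2\},\qquad i\ge2,
\]
and summing gives $\sum_{i\ge2}\D G_i\le-\omega B^2+C\eps S^2$.

\emph{Step 4: the reference.} All functions of $t$ are now evaluated at zero. Put $R=\{A^2+4m(1+\gamma_1)\}^{1/2}$. As a function of $A$, $G_1$ has first derivative $-2b_1$ and second derivative $-2b_1/R$. Thus
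\begin{equation}\label{ref}
\D G_1=-\frac{2b_1}{R}\,(A'^2+R\,\D A)\le Cb_1|y_1| .
\end{equation}
Let $\varphi(t)=\ip{u(t)}{u^0}_1$, so that $F_1=1-\varphi^2$. Let $M=C_1/\omega$, where $C_1\ge1$ is a large absolute constant. There are three cases.
\begin{itemize}
\item If $S_1\le M\nu$, then $b_1$ and $|y_1|$ are $O(M\nu)$. Hence $\D G_1\le CM^2\nu^2$.
\item If $S_1>M\nu$ and $\varphi<-2/M$, then $A\le-S_1/M$. By \eqref{root}, $b_1\le mM/S_1$, and $|y_1|\le2S_1$. Hence $\D G_1\le CMm$.
\item If $S_1>M\nu$ and $\varphi\ge-2/M$, then $A'/S_1$, $\D A/S_1$ and $R/S_1$ differ from $\varphi'$, $\D\varphi$ and $\varphi$ by $O(1/M)$. Since $\varphi'^2+\varphi\,\D\varphi=-\D F_1/2\ge\omega/2$, the parenthesis in \eqref{ref} is positive for large $C_1$. Hence $\D G_1\le0$.
\end{itemize}
Altogether,
\[
\D G\le S^2\,(-\omega/9+C\eps+C\eps^2/\omega^2).
\]
This is negative when $\eps\le c\,\omega^{3/2}$, which is the desired contradiction.
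\end{proof}

The next theorem shows that the constant $9$ cannot be increased for any $p\ge2$ and $m\ge3$ (take $k=2$), even when all the laboratories are unbiased. The use of dominant diagonal weights to create many minima is similar to that of Yal\c{c}{\i}n et al.\ (2022).

\begin{theorem}\label{sharp}
Let $k$ be even with $2\le k\le\min(p,m-1)$, let $K>k+1$ and let $\eta>0$. There is a model \eqref{model} with $\kappa=K^2$, true biases $\alpha_i=0$ and $\beta_i=1$, and $n_1=\dots=n_p$, such that for all large $n$ the likelihood has at least
\[
2+\frac12\binom{k}{k/2}
\]
local maxima with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Split the laboratories into nonempty groups $I_1,\dots,I_k$ with $1\in I_1$, and the first $m-1$ levels into nonempty groups $J_1,\dots,J_k$. For $i\in I_g$ and $j\in J_h$, set
\[
\sigma_{ij}^{-2}=\frac{1+(K-1)1_{\{g=h\}}}{|I_g|\,|J_h|},\qquad \sigma_{im}^{-2}=\frac M{|I_g|}.
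\]
Then $\kappa=K^2$ for every $M>0$. Represent $E$ by the vectors whose last coordinate is zero.

Given $x$, the function $(\Phi-m\log n_1)/n_1$, with $\Phi$ as in Section 2, converges in probability to $\sum_i\|x-\beta_i\xi\|_i^2/n_1$, which does not depend on $n$. As $M\to\infty$ and $x\to(1,\dots,1,0)$, this limit tends to
\[
F(\beta,\xi)=\sum_i\sum_{j<m}\sigma_{ij}^{-2}(1-\beta_i\xi_j)^2 .
\]
Both convergences hold with two derivatives on compact sets, and so they preserve nondegenerate local minima.

Take $s\in\{-1,1\}^k$ with $s_1=1$ and $\sum_gs_g=0$, and put $\tau=(K-1)/(K-1+k)\in(1/2,1)$. For $i\in I_g$ and $j\in J_h$ write $\beta_i=s_g(1+v_i)$ and $\xi_j=\tau s_h(1+t_j)$, where $v_1=0$. The linear part of $F$ in $(v,t)$ vanishes, because $(K-1)(1-\tau)=k\tau$. The quadratic part, divided by $\tau$, is
\[
\sum_{g,h}\ \sum_{i\in I_g,\,j\in J_h}\sigma_{ij}^{-2}\{\tau(v_i^2+t_j^2)+2(2\tau-s_gs_h)v_it_j\}.
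\]
Let $\bar v,\bar t\in\R^k$ be the vectors of group means. The last expression is at least
\[
(K-1)(|\bar v|^2+|\bar t|^2)+2\bar v^TH\bar t,\qquad H=2\tau\mathbf 1\mathbf 1^T-ss^T+(K-1)(2\tau-1)I,
\]
with equality only if $v$ and $t$ are constant on the groups.

The matrix $H$ has the eigenvalue $K-1$ on $\mathbf 1$. Its eigenvalue on $s$ is $(K-1)(2\tau-1)-k$, and any remaining eigenvalue is $(K-1)(2\tau-1)$. Since $1/2<\tau<1$ and $k<K-1$, these last two numbers have modulus less than $K-1$. The quadratic part is thus nonnegative, and it vanishes only when all $v_i$ and all $-t_j$ are equal. As $v_1=0$, it is positive definite.

We have found $\frac12\binom{k}{k/2}$ nondegenerate local minima of $F$. They persist for a large fixed $M$ and for $x$ in a neighbourhood of $(1,\dots,1,0)$. Take this vector as the mean of $x$, and choose the $\sigma^2_{x_j}$ so small that the neighbourhood has probability at least $1-\eta/2$. Each of the resulting local maxima of $L$ has a slope close to $-1$. They are therefore distinct from the two maxima of Corollary \ref{asym}.
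\end{proof}

\section{Limits of the EM algorithm}

We use two published results. The first concerns a bounded sequence $\theta_r$ and an analytic function $L$. Suppose that
\[
L(\theta_{r+1})-L(\theta_r)\ge c_0|\nabla L(\theta_r)|\,|\theta_{r+1}-\theta_r|
\]
for some $c_0>0$, and that $\theta_{r+1}=\theta_r$ whenever $L(\theta_{r+1})=L(\theta_r)$. Then the sequence converges (Absil et al., 2005).

The second concerns a fixed point of a local diffeomorphism whose Jacobian has an eigenvalue of modulus greater than one. Such a point has a neighbourhood in which the points whose orbits never leave lie on a submanifold of positive codimension (Shub, 1987, Theorem III.7). We apply this as in Lee et al.\ (2019).

\begin{corollary}\label{em}
For $0<\lambda\le1$, the iterates of $T_\lambda$ converge to a stationary point of $L$ from every initial value. Under the conditions of Theorem \ref{two}(a), each of $\theta^+$ and $\theta^-$ attracts a neighbourhood of itself. Under the conditions of Theorem \ref{nine} no other point does so, and for $\lambda<1$ the limit is $\theta^+$ or $\theta^-$ from Lebesgue almost every initial value.
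\end{corollary}

\begin{proof}
The iterates stay in a compact set by Lemma \ref{red}. Hence \eqref{ascent} and the first result give convergence to a fixed point, which is stationary.

At a stationary point the Jacobian of $T_\lambda$ is $I+\lambda I_c^{-1}\nabla^2L$. Its eigenvalues are real, and they are at least $1-\lambda$ by \eqref{ascent}. At $\theta^\pm$ they are smaller than one, so these points attract. Conversely, a point that attracts a neighbourhood is a local maximum, because $L$ does not decrease along orbits.

Now let $\lambda<1$ and assume the conditions of Theorem \ref{nine}. At every other stationary point the Jacobian is invertible and has an eigenvalue greater than one. Cover these points by countably many of the neighbourhoods given by the second result. An orbit converging to one of them must enter a countable union of null sets. The Jacobian determinant of $T_\lambda$ is analytic and not identically zero, so preimages of null sets under $T_\lambda$ are null.
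\end{proof}

\section{Application}

Aoki et al.\ (2020) report the power of one engine, measured by $p=8$ laboratories at $m=9$ rotations. The table gives the range of $\sigma^2_{ij}/\sigma^2_{1j}$ over the rotations, computed from their published variances.

\begin{center}
\begin{tabular}{lccccccc}
\hline
laboratory & 2&3&4&5&6&7&8\\ \hline
minimum & 0.769&0.0735&1.175&6.895&1.432&1.665&3.622\\
maximum & 0.797&0.0837&1.223&7.394&1.521&1.732&3.892\\ \hline
\end{tabular}
\end{center}

The two largest quotients of maximum by minimum are about $1.139$ and $1.074$. Their product bounds $\kappa$, so $\kappa<1.23$, far below the threshold. Condition \eqref{A} holds, since $n_1\sigma^2_{x_j}/\sigma^2_{1j}>5$ at every rotation.

Replacing $x$ by the reference averages and $\beta^0$ by the published estimates gives $S_1\approx430$, $S\approx3200$ and $\min_iS_i\approx240$, while under the model $\nu^2$ has mean $73$. The published slopes lie between $0.966$ and $0.999$, so they have the signs that characterize the MLE in Theorem \ref{two}(d). The leading term in Theorem \ref{two}(b) places the mirror maximum at slopes near $-2\times10^4$. As we have not evaluated the constants, these figures illustrate the theorems and are not a numerical certificate.

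\section{Discussion}

In this work, we described the local maxima of the PT likelihood for informative data. The known variance of the true value contributes the term $-2m\log b_1$ to \eqref{polar}. This barrier keeps the slopes from passing through infinity, and it creates the mirror maximum. More replicas move that maximum further away without removing it.

Whether other maxima can occur is decided by the declared variances. In terms of standard uncertainties, the condition $\kappa<9$ says that, for any two laboratories, the ratio of their uncertainties changes by a factor of less than three over the levels. A PT provider can check this before fitting the model. If it fails, the signs of the fitted slopes still identify the MLE, provided that the signal of every laboratory is large relative to the noise.

We have not treated the boundary case $\kappa=9$, nor data whose signal is comparable to the noise. The statement about almost every initial value in Corollary \ref{em} is proved only for $\lambda<1$, because the Jacobian of the undamped EM map can be singular everywhere.

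\section*{Appendix: proof of Lemma \ref{cap}}

Fix a sign, and let $\delta\le1/(10\kappa)$. The constants below do not depend on $\delta$. We first choose $\delta$ small and then $\eps$ small.

\medskip
\noindent\textbf{A.1: Elimination of $b$.}
Let $u\in U_\pm$, so that $\ip{u}{\pm u^0}_i\ge1-\kappa\delta\ge1/2$. For any numbers $\gamma_1,\dots,\gamma_p\in[0,1]$, the solution $b$ of \eqref{stat} with $b_1>0$ satisfies
\[
\pm z^Tb\ge\frac{B}{2(\kappa+1)}-\nu>\frac B{5\kappa}.
\]
It therefore lies in the open convex set $\mathcal B=\{b: b_1>0,\ \pm z^Tb>B/(5\kappa)\}$. On $\mathcal B$, \eqref{rho} gives $\gamma_i(b)\le C\eps^2\le1$ and
\begin{equation}\label{bb}
\tfrac12\Phi_{bb}\ge(1-C\eps^2)\,\mathrm{diag}\big(1+m/b_1^2,\ \|u\|_2^2,\dots,\|u\|_p^2\big).
\end{equation}
By Brouwer's theorem, the map $\gamma\mapsto b\mapsto\gamma(b)$ has a fixed point in $[0,1]^p$. Thus $\Phi(u,\cdot)$ has a stationary point $b(u)$ in $\mathcal B$. By \eqref{bb} it is unique and smooth in $u$.

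Put $f(u)=\Phi(u,b(u))$. Since $|b|^2\ge2\kappa m$ implies $\gamma_i(b)\le1$, the stationary points considered in the lemma are exactly the points $(u,b(u))$ with $u$ stationary for $f$.

Let $\vartheta\le\delta$ be the angle between $u$ and $\pm u^0$. Then $y_i=\pm b_i^0u+\tilde e_i$ with $\|\tilde e_i\|_i\le\sqrt\kappa\,\vartheta|b_i^0|+\|e_i\|_i$. For $i\ge2$, \eqref{stat} gives $|b_i\mp b_i^0|\le\gamma_i|b_i^0|+\|\tilde e_i\|_i$. Hence, at $b=b(u)$,
\begin{equation}\label{res}
\sum_{i\ge2}\{(b_i\mp b_i^0)^2+\|r_i\|_i^2\}\le C(\vartheta+\eps)^2S^2 .
\end{equation}

\medskip
\noindent\textbf{A.2: Convexity of $f$.}
Move $u$ along a great circle with unit speed, so that $\ip{u}{\dot u}_1=0$ and $\ddot u=-u$. Then $\ddot f=\Phi_{tt}-\Phi_{tb}\Phi_{bb}^{-1}\Phi_{bt}$, where $t$ is the arc length. By \eqref{bb}, $\ddot f/2\ge\sum_iH_i$, where
\begin{align*}
H_1&=Ab_1-(1+C\eps^2)\frac{\dot A^2}{1+m/b_1^2},\\
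H_i&=b_i^2\|\dot u\|_i^2+b_i\ip{r_i}{u}_i-(1+C\eps^2)\frac{(b_i\ip{u}{\dot u}_i-\ip{r_i}{\dot u}_i)^2}{\|u\|_i^2},\qquad i\ge2 .
\end{align*}
We have
\[
\|\dot u\|_i^2-\frac{\ip{u}{\dot u}_i^2}{\|u\|_i^2}=\min_s\|\dot u-su\|_i^2\ge\min_s|\dot u-su|^2=1 .
\]
Together with \eqref{res} and the Cauchy--Schwarz inequality, this gives
\[
\sum_{i\ge2}H_i\ge B^2-C(\delta+\eps)S^2\ge cS^2 .
\]

For $H_1$ we may suppose that $1+C\eps^2\le2$. When $S_1\ge10\nu$, we have $\pm A\ge0.8S_1$ and $|\dot A|\le0.2S_1$. Using \eqref{root}, we distinguish three cases.
\begin{itemize}
\item If $S_1\ge10\nu$ and the sign is $+$, then $A/2\le b_1\le2S_1$ and $H_1\ge S_1^2/5$.
\item If $S_1\ge10\nu$ and the sign is $-$, then $b_1\le m/|A|\le\nu$ and $H_1\ge-m-2\dot A^2b_1^2/m\ge-2m$.
\item If $S_1<10\nu$, then $|y_1|\le11\nu$, $b_1\le12\nu$ and $H_1\ge-C\nu^2$.
\end{itemize}
Put $V=S+S_1$ in the first case and $V=S$ in the other two. Then $\ddot f\ge cV^2$ and $b_1\le CV$ throughout $U_\pm$.

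\medskip
\noindent\textbf{A.3: Conclusion.}
At the centre $u=\pm u^0$ we have $|\dot A|\le\nu$, and \eqref{res} holds with $\vartheta=0$. Therefore, at that point,
\[
|\dot f|=2\Big|b_1\dot A+\sum_{i\ge2}b_i\ip{r_i}{\dot u}_i\Big|\le C\nu V .
\]
Hence $f$ is strictly increasing along every radius of $U_\pm$ beyond the distance $C\nu/V\le C\eps$, which is less than $\delta$. Its minimum over $U_\pm$ is thus attained in the interior, within distance $C\eps$ of the centre. The set $U_\pm$ is geodesically convex and $\ddot f>0$ on it, so there is no other stationary point.

At this point the Hessian of $\Phi$ is positive definite, because $\Phi_{bb}$ and its Schur complement are. The last estimate of the lemma follows from \eqref{res}. \qed

\begin{thebibliography}{99}

\bibitem{} Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 531--547.

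\bibitem{} Aoki, R., Le\~ao, D., Bustamante, J. P. M. and Vilca Labra, F. (2020). Data analysis for proficiency testing. arXiv:2011.00640.

\bibitem{} Barnett, V. D. (1969). Simultaneous pairwise linear structural relationships. \emph{Biometrics} 25, 129--142.

\bibitem{} Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 219--227.

\bibitem{} Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39, 1--38.

\bibitem{} Dolby, G. R. (1976). The ultrastructural relation: a synthesis of the functional and structural relations. \emph{Biometrika} 63, 39--50.

\bibitem{} Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika} 91, 383--392.

\bibitem{} Gabriel, K. R. and Zamir, S. (1979). Lower rank approximation of matrices by least squares with any choice of weights. \emph{Technometrics} 21, 489--498.

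\bibitem{} Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.} 32, 1149--1165.

\bibitem{} Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 311--337.

\bibitem{} Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. \emph{Ann. Statist.} 13, 775--784.

\bibitem{} Shub, M. (1987). \emph{Global Stability of Dynamical Systems}. Springer, New York.

\bibitem{} Solari, M. E. (1969). The ``maximum likelihood solution'' of the problem of estimating a linear functional relationship. \emph{J. Roy. Statist. Soc. B} 31, 372--375.

\bibitem{} Srebro, N. and Jaakkola, T. (2003). Weighted low-rank approximations. \emph{Proc. 20th International Conference on Machine Learning}, 720--727.

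\bibitem{} Wang, P., Chen, P., Jiang, R. and Balzano, L. (2026). On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189.

\bibitem{} Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. \emph{Ann. Statist.} 11, 95--103.

\bibitem{} Yal\c{c}{\i}n, B., Zhang, H., Lavaei, J. and Sojoudi, S. (2022). Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. \emph{Proc. 25th International Conference on Artificial Intelligence and Statistics}.

\bibitem{} Zhang, H., Bi, Y. and Lavaei, J. (2021). General low-rank matrix optimization: geometric analysis and sharper bounds. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem{} Zhang, R. Y., Sojoudi, S. and Lavaei, J. (2019). Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. \emph{J. Mach. Learn. Res.} 20(114), 1--34.

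\end{thebibliography}
\end{document}
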